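# On the Price of Post-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng (2022) showed that pure guessing, followed by Post-Selection of a lucky seed, reaches any required test error when storage and time are unbounded. This paper determines how far that theorem can be improved. We prove that the stored seeds must pay for the luck of the reported trials and also for the bad luck of the hidden ones. A method that guesses in rounds matches this bound. For $k$ queries and $l$ labels, zero error with $t$ guesses per query needs $G(t)-G(t/l)$ nats per query, where $G(x)=x\ln x-(x-1)\ln(x-1)$, and this is attained as $k\to\infty$. In particular, the number of guesses times the storage in excess of $k\ln l$ is at least $(l-1)k^2/2$, with a sharp constant. This gives the exact trade-off for the seed search and encoding problem of Lehmann et al. (2025), and shows that the $1/\varepsilon$ slowdown of their Consensus algorithm is unavoidable. We also find the exact trade-off for every nonzero error rate and the sharp constant for top-$m$ ensembles.

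## 1 INTRODUCTION

We study the cost of Post-Selection, the practice of trying many random seeds and reporting only the lucky ones. Our goal is the least storage that suffices for a given number of trials and a given error.

Weng (2022) introduced the Pure-Guess Nearest Neighbor (PGNN) method. It guesses the labels of all $k$ test queries from one seed, and tries new seeds until the guesses are good enough. With $l$ labels, zero error takes $l^k$ runs on average, and the final seed takes $k\ln l+O(1)$ nats to store. That paper argues that comparisons need limits on storage and time, but does not quantify what such limits achieve. There is a real trade-off. Keeping the first lucky seed of each query separately takes only $l$ guesses per query, but wastes a constant number of bits per query.

The same trade-off arises in data structures. Lehmann et al. (2025) define the *seed search and encoding problem*: find and store one successful seed for each of $k$ tasks, where a seed succeeds on task $i$ with probability $p_i$. Their Consensus algorithm uses $\sum_i\log_2(1/p_i)+\varepsilon k$ bits, up to a logarithmic term, and inspects $O(1/(\varepsilon p_i))$ seeds for task $i$. It has been applied to perfect hashing there, and to compressed static functions by Rosch and Ziegler (2026). The lower bounds that accompany Consensus treat time and storage separately. We know of no earlier lower bound that couples them.

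We show that storage is the sum of two costs.

- **Cost 1: reported luck.** Reported trials are better than random trials. This is the familiar information cost of selection bias (Russo and Zou, 2016).
- **Cost 2: hidden bad luck.** Hidden trials are worse than random trials. This cost accounts exactly for the rest.

A lottery illustrates the second cost. A player buys $4k$ tickets, each winning with probability $1/2$, and writes a note that identifies $k$ winners. Only about a third of the other $3k$ tickets are winners. So the note also identifies $3k$ unusually unlucky tickets, and it must be long enough to convey both facts. The first takes $k$ bits and the second about $0.245k$ bits. We prove that no adaptive way of buying tickets avoids the second charge, and that there is no third charge of order $k$.

Section 2 states the search conditions. Section 3 defines the two distributions behind the two costs. Section 4 proves the lower bound, constructs the matching method, and derives the trade-offs. Section 5 concludes.

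## 2 FOUR SEARCH CONDITIONS

There are $k$ *items*, which may be queries or whole tasks. A *Post-Selection method* satisfies four conditions.

1. **Table.** Seed $s\in\{1,2,\dots\}$ gives item $i$ a score $X_{i,s}$. All scores are independent. Those in row $i$ have a known law $P_i$, positive on a finite set.
2. **Trainer.** The trainer reads entries one at a time, in any adaptive order, never reading one twice. Each reading is a *trial*. The expected number of trials in row $i$ is $t_i<\infty$.
3. **Storage.** The trainer outputs a binary string $M$ from a prefix-free set. The storage, in nats, is $B=(\ln2)\,\mathbb E|M|$.
4. **Decoder.** Without access to the table, a decoder maps $M$ to seeds $S_1,\dots,S_k$. The *reported score* of item $i$ is $X_{i,S_i}$. It need not have been read.

The trainer and decoder have unlimited computing power. They share a free random tape, independent of the table, on which the prefix-free set may depend. Private randomness is a special case.

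For pure guessing, $X_{i,s}=1$ if seed $s$ guesses label $i$ correctly, and $X_{i,s}=0$ otherwise. Thus $P_i$ is Bernoulli with $p=1/l$. The identity of a wrong guess is independent of this table and can be placed on the tape. As in Weng's proof, the generator is ideal. We do not charge for storing the queries, which is the same for all methods.

Condition 4 is what makes the method a guesser. Storage may point to outputs of the generator but may not overwrite them. This is also the relevant model when the outcome of a trial, such as a network or a hash function, is much larger than its seed.

## 3 TWO DISTRIBUTIONS

A trial $(i,s)$ is *reported* if $s=S_i$, and *hidden* otherwise. Let $\mu_i(x)$ and $\nu_i(x)$ be the expected numbers of reported and hidden trials in row $i$ with score $x$. Write $|\mu|=\sum_x\mu(x)$, so that $|\mu_i|\le1$. Let $Q_i$ be the law of the reported score.

Given everything read so far, an unread entry of row $i$ has law $P_i$. Applying this to each trial, and then to an unread reported entry, gives

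$$\mu_i+\nu_i=t_iP_i,\qquad Q_i=\mu_i+(1-|\mu_i|)P_i. \tag{1}$$

Let $D$ denote Kullback–Leibler divergence, $d$ its binary version, and $h$ binary entropy, all in nats. For a nonnegative measure $\nu$ put

$$K_P(\nu)=\sum_x\nu(x)\ln\frac{\nu(x)}{|\nu|P(x)}=|\nu|\,D\Big(\frac{\nu}{|\nu|}\,\Big\|\,P\Big),$$

with $K_P(0)=0$. For $0\le\mu\le tP$ define

$$J(P,t,\mu)=K_P(\mu)+K_P(tP-\mu).$$

The two terms are Cost 1 and Cost 2. By the log-sum inequality, $J$ is jointly convex in $(t,\mu)$.

There is a second way to read $J$. Draw $X\sim P$, and then a bit $A$ with $\Pr(A=1\mid X=x)=\mu(x)/(tP(x))$. The laws of $X$ given $A=1$ and given $A=0$ are proportional to $\mu$ and to $tP-\mu$. Hence

$$J(P,t,\mu)=t\,I(X;A). \tag{2}$$

## 4 POST-SELECTIONS UNDER LIMITS

### 4.1 Hidden Trials

**Theorem 1 (Hidden trials cost storage).** *Every Post-Selection method satisfies*

$$B\ge\sum_{i=1}^kJ(P_i,t_i,\mu_i).$$

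*Proof.* We use a change of measure, as is standard for adaptive sampling (Lai and Robbins, 1985). Here the alternative measure depends on the output and also changes the hidden entries.

Let $R_i=\mu_i/|\mu_i|$ and $H_i=\nu_i/|\nu_i|$, using $P_i$ when a denominator is zero. For a fixed seed vector $c$, let $\mathbb P_c$ be the law of a table with independent entries in which $X_{i,c_i}\sim R_i$ and every other entry of row $i$ has law $H_i$. Let $\mathbb P$ be the true law.

Fix the tape, so that the trainer is deterministic. A complete transcript $z$ lists the entries read and their values. Under any law, its probability is the probability that the table has those values. Let $c(z)$ be the seed vector decoded after $z$, and set

$$L(z)=\frac{\mathbb P_{c(z)}(z)}{\mathbb P(z)}
=\prod_{(i,s)\text{ reported}}\frac{R_i(X_{i,s})}{P_i(X_{i,s})}\;
\prod_{(i,s)\text{ hidden}}\frac{H_i(X_{i,s})}{P_i(X_{i,s})}.$$

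All transcripts that end with the same string $w$ have the same seed vector $c$. They are disjoint events, so

$$\sum_{z\text{ ending with }w}\mathbb P(z)L(z)=\mathbb P_c(\text{the trainer outputs }w)\le1.$$

Multiply by $2^{-|w|}$, sum over $w$ using Kraft's inequality, and average over the tape. This gives

$$\mathbb E\big[2^{-|M|}L\big]\le1. \tag{3}$$

Almost surely no factor of $L$ is zero, because a zero factor has expected count zero. Also $|\ln L|$ is at most a constant times the number of trials, so it is integrable. Jensen's inequality applied to (3) gives

$$B\ge\mathbb E\ln L=\sum_i\big[K_{P_i}(\mu_i)+K_{P_i}(\nu_i)\big].$$

Now use (1). ∎

### 4.2 Pure Guess in Rounds

Equation (2) suggests rejection sampling in which each accept-or-reject decision costs only $I(X;A)$. Reaching this rate requires coding many decisions together. However, the next trial on an item depends on the previous decision for that item. We therefore advance all items in parallel and code across items.

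We use the following result, which sharpens one of Harsha et al. (2010).

**Lemma (Li and El Gamal, 2018, Theorem 1 and Section III).** *Let $X,Y$ be finite random variables with mutual information $I_2$ bits. There is a random variable $Z$, independent of $X$, such that $Y$ can be realized as a function of $(X,Z)$. Moreover, $Y$ has a prefix-free code, depending on $Z$, of expected length at most $I_2+\log_2(I_2+1)+5$ bits.*

In nats, with $I=I(X;Y)$, this is at most $I+\ln(1+I)+4$.

**Definition (Pure Guess in Rounds, PGR).** Fix $\gamma\in(0,1]$ and targets $t_i,\mu_i$ with $0\le\mu_i\le t_iP_i$ and $0<|\mu_i|\le1$. Put

$$a_i(x)=\frac{\mu_i(x)}{t_iP_i(x)},\qquad \pi_i=\frac{|\mu_i|}{t_i},\qquad b_i=1+\lfloor\gamma/\pi_i\rfloor .$$

The tape makes item $i$ *active* with probability $|\mu_i|$. The other items report seed 1 without a trial. While any item is active, PGR repeats three steps.

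1. **Try.** Read the next $b_i$ entries of every active row $i$.
2. **Select.** Consider the channel that marks each of these entries independently, with probability $a_i(x)$ for score $x$ in row $i$. Its output $Y_i$ is the position of the first mark in row $i$, or $\infty$ if there is none. Generate and encode the whole vector $(Y_i)$ by one use of the Lemma, taking a fresh $Z$ from the tape.
3. **Retire.** Each item with $Y_i<\infty$ reports that seed and becomes inactive.

The string $M$ concatenates the codewords. The decoder recovers the active set round by round, so the code is prefix-free.

**Theorem 2 (PGR is optimal).** *Let $J=\sum_iJ(P_i,t_i,\mu_i)$. Under PGR, the reported score of item $i$ has law exactly $\mu_i+(1-|\mu_i|)P_i$, the expected number of trials on it is at most $(1+\gamma)t_i$, and*

$$B\le J+\Big(1+\frac{1+\ln k}{\gamma}\Big)\big(\ln(1+J)+5\big).$$

*If $\gamma<\min_i\pi_i$, the expected numbers of trials are exactly $t_i$.*

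*Proof.* An entry of row $i$ is marked with probability $\pi_i$, and its law given a mark is $\mu_i/|\mu_i|$. This gives the reported law.

The first mark has mean position $1/\pi_i$, and at most $b_i-1\le\gamma/\pi_i$ entries are read after it. Multiplying by $|\mu_i|$ gives the bound on trials. If $\gamma<\pi_i$, then $b_i=1$ and nothing is read after the mark.

Consider one batch of row $i$, with scores $X_j$ and mark bits $A_j$. Then

$$\ln\frac{\Pr(Y_i\mid X_1,\dots,X_{b_i})}{\Pr(Y_i)}
=\sum_{j\le\min(Y_i,b_i)}\ln\frac{\Pr(A_j\mid X_j)}{\Pr(A_j)}.$$

Term $j$ is present with probability $(1-\pi_i)^{j-1}$, independently of $(X_j,A_j)$. So the mutual information between the batch and $Y_i$ is

$$\frac{1-(1-\pi_i)^{b_i}}{\pi_i}\,I(X_1;A_1).$$

Item $i$ is active in $|\mu_i|/(1-(1-\pi_i)^{b_i})$ rounds on average. The product of these two quantities is $t_iI(X_1;A_1)$, which equals $J(P_i,t_i,\mu_i)$ by (2).

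Let $N$ be the number of rounds, and let $I_r$ be the mutual information of round $r$ for its realized active set. Rows are independent, so their informations add. Thus $\mathbb E\sum_{r\le N}I_r=J$.

Since $b_i\pi_i\ge\gamma$, an active item survives a round with probability at most $\exp(-\gamma)$. Hence

$$\mathbb EN\le\sum_{r\ge0}\min\{1,k\exp(-\gamma r)\}\le1+\frac{1+\ln k}{\gamma}.$$

Concavity gives $\ln(1+I_r)\le\ln(1+J)+I_r/(1+J)$. Summing the bound of the Lemma over the rounds, we get

$$B\le J+\big(\ln(1+J)+4\big)\,\mathbb EN+1,$$

which implies the claim. ∎

The shared tape is not essential. Storage, trial counts and reported laws together form a finite-dimensional average over tapes. By Carathéodory's theorem, $O(k)$ tapes suffice when the score sets have bounded size. The trainer can choose one privately and name it in $O(\ln k)$ bits.

### 4.3 Zero Error

Now let $P_i$ be Bernoulli with $0<p_i<1$. A method has *zero error* if all reported scores equal 1 almost surely. Recall that $G(x)=x\ln x-(x-1)\ln(x-1)=x\,h(1/x)$, with $G(1)=0$. Define the excess storage

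$$\Delta=B-\sum_i\ln(1/p_i).$$

**Theorem 3 (Price of zero error).** *Every zero-error method has $t_i\ge1/p_i$ and*

$$B\ge\sum_i\big[G(t_i)-G(p_it_i)\big]. \tag{4}$$

*For all $t_i\ge1/p_i$, PGR attains (4) up to the slack in Theorem 2. Moreover, every zero-error method satisfies*

$$\Delta\ge\sum_i\frac{1-p_i}{2p_it_i},\qquad
\Delta\cdot\sum_it_i\ge\frac12\Big(\sum_i\sqrt{\frac{1-p_i}{p_i}}\Big)^2. \tag{5}$$

*Proof.* By (1), zero error forces $\mu_i$ to be the unit mass at 1, and then $p_it_i\ge1$. In (2), the bit $A$ equals 1 with probability $1/t_i$. It equals 1 with probability $1/(p_it_i)$ given $X=1$, and never given $X=0$. Thus

$$J(P_i,t_i,\mu_i)=t_i\,h(1/t_i)-p_it_i\,h\big(1/(p_it_i)\big)=G(t_i)-G(p_it_i).$$

Theorems 1 and 2 give (4) and its attainment.

Expanding $G(x)=\ln x-(x-1)\ln(1-1/x)$ gives, for $x\ge1$,

$$G(x)=\ln x+1-\sum_{j\ge1}\frac{x^{-j}}{j(j+1)}.$$

Therefore

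$$G(t)-G(pt)=\ln\frac1p+\sum_{j\ge1}\frac{1-p^j}{j(j+1)(pt)^j}. \tag{6}$$

Keeping only $j=1$ gives the first inequality in (5). The second follows by Cauchy–Schwarz. ∎

For pure guessing, (5) says

$$\text{(expected number of guesses)}\times\text{(excess storage)}\ \ge\ \tfrac12(l-1)k^2 .$$

So any method within $O(1)$ bits of PGNN's seed length needs $\Omega(k^2)$ guesses.

The constant is sharp over a wide range. Fix $l$, let $t\to\infty$ with $t=o(k/\ln^2k)$, and take $\gamma=(t\ln^2k/k)^{1/2}$. The storage slack in Theorem 2 is then $O(\gamma k/t)=o(k/t)$. By (6), PGR has product $(1+o(1))(l-1)k^2/2$.

Theorem 3 also settles the order of the Consensus trade-off. Suppose that all $p_i\le1-c$ and $\Delta\le\varepsilon k$. By (5) and Markov's inequality, at least half of the items have $t_i\ge c/(4\varepsilon p_i)$. Consensus is therefore optimal up to a constant factor.

It need not lie on the curve (4), however. In the example of Lehmann et al. (2025, Figure 3), with $p=1/4$ and five children per node, it uses about 8.9 trials and 2.32 bits per item. The optimum for that number of trials is 2.30 bits.

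The next theorem shows that (4) is not an artifact of expectations. It is an adaptive version of the usual counting bound for covering designs.

**Theorem 4 (Hard limits).** *Let all $p_i=p$. Suppose a method always makes at most $n$ trials, where $n\ge k$, and stores $b$ bits. The probability that all $k$ reported entries were read and equal 1 is at most*

$$\mathbb E\min\Big\{1,\;2^b\binom{V}{k}\Big/\binom nk\Big\},\qquad V\sim\mathrm{Bin}(n,p).$$

*Proof.* Fix the tape, and add dummy trials to make exactly $n$. The sequence of answers consists of $n$ independent Bernoulli bits.

On success, this sequence is determined by the stored string and the $n-k$ hidden answers in order. To recover it, decode the seeds and replay the trainer. Answer 1 at each reported entry, and supply the next hidden answer at every other entry.

Thus at most $2^b\binom{n-k}{v-k}$ of the $\binom nv$ equally likely sequences with $v$ ones are successful. Finally, $\binom{n-k}{v-k}/\binom nv=\binom vk/\binom nk$. ∎

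Fix $t\ge1/p$ and $\delta>0$, and suppose that $n\le tk$ and $b\ln2\le k(G(t)-G(pt)-\delta)$. Then the chance of making no error is $\exp(-\Omega(k))$.

To see this, choose a small constant $\eta>0$. If more than $\eta k$ reported entries are unread, they are all correct with probability at most $p^{\eta k}$. Otherwise read them, and apply Theorem 4 with $\lceil(t+\eta)k\rceil$ trials. We have $V\le(pt+2\eta)k$ except with exponentially small probability, and $\ln\binom{xk}{k}=kG(x)+O(\ln k)$. Continuity of $G$ completes the argument.

### 4.4 Any Required Error

Weng's theorem allows any required error rate. Let all $p_i=p$ and $q=1-p$. Blind guessing has error rate $q$, so consider $0\le e<q$, and let $g=q-e$ be the gain over chance.

**Theorem 5 (Price of any error).** *Expected error rate at most $e$ is reachable with at most $\tau k$ expected trials if and only if $\tau\ge g/(pq)$. In that case the least storage lies between $kF(\tau,e)$ and $kF(\tau,e)+O(\ln^2(2k))$, where*

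$$F(\tau,e)=\min_{g/q\,\le\,u\,\le\,\min\{1,\;\tau-g/p\}}
\Big[u\,d\Big(p+\frac gu\,\Big\|\,p\Big)+(\tau-u)\,d\Big(p-\frac g{\tau-u}\,\Big\|\,p\Big)\Big].$$

*The implied constant depends only on $p,e,\tau$.*

*Proof.* Let $\mu$ and $\nu$ be the averages of the $\mu_i$ and the $\nu_i$. Put $u=|\mu|\le1$ and $v=|\nu|\le\tau-u$. By (1), the achieved gain $g'\ge g$ satisfies

$$\mu(1)=pu+g',\quad\mu(0)=qu-g',\quad\nu(1)=pv-g',\quad\nu(0)=qv+g'.$$

Nonnegativity gives $u\ge g/q$ and $v\ge g/p$. So $u$ lies in the stated range, and $\tau\ge g/q+g/p=g/(pq)$.

Theorem 1 and convexity give

$$B/k\ge u\,d(p+g'/u\,\|\,p)+v\,d(p-g'/v\,\|\,p).$$

The function $x\mapsto d(p+x\,\|\,p)$ is convex, with minimum 0 at $x=0$. Hence the right side is nondecreasing in $g'$ and nonincreasing in $v$. Replacing $g'$ by $g$ and $v$ by $\tau-u$ proves the lower bound.

Conversely, the range of $u$ is nonempty when $\tau\ge g/(pq)$. Take a minimizing $u$, and run PGR with $t_i=\tau$, $\mu_i(1)=pu+g$, $\mu_i(0)=qu-g$ and $\gamma=u/(2\tau)$. Theorem 2 gives the upper bound. ∎

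As $\tau\to\infty$, Cost 2 vanishes and $F$ tends to the classical rate $d(1-e\,\|\,p)$.

### 4.5 Top-$m$ and Other Ensembles

Weng (2022) also considers selecting $m$ networks to supply the top $m$ labels. Can an ensemble escape the inverse law (5)?

Give each item $m$ independent rows, all with law $P$. The decoder reports one seed in each row. The item is correct if its $m$ reported scores lie in a fixed set $\Lambda$, where $p_\Lambda=P^m(\Lambda)\in(0,1)$. Let $Q=P^m(\,\cdot\mid\Lambda)$, with marginals $Q^{(j)}$, and put

$$\chi_j=\Big(\sum_x\frac{(Q^{(j)}(x)-P(x))^2}{P(x)}\Big)^{1/2},\qquad\chi=\sum_{j=1}^m\chi_j.$$

Let $\Delta_\Lambda(\tau)$ be the infimum of $B/k-\ln(1/p_\Lambda)$ over all $k$ and all zero-error methods with at most $\tau k$ expected trials.

**Theorem 6 (Ensembles).** *For fixed $P$ and $\Lambda$,*

$$\lim_{\tau\to\infty}\tau\,\Delta_\Lambda(\tau)=\chi^2/2 .$$

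*If every $r-1$ coordinates have joint law $P^{r-1}$ under $Q$, where $1\le r\le m$, then $\Delta_\Lambda(\tau)=O(\tau^{-r})$.*

*Proof.* **Lower bound.** Let the trainer finish by reading all unread reported entries. This adds no hidden trials. Let $\tilde Q$ be the law of the reported tuple and $\nu_j$ the hidden measure of row $j$, both averaged over items. As in (1),

$$\nu_j=(|\nu_j|+1)P-\tilde Q^{(j)},\qquad\sum_j|\nu_j|\le\tau.$$

Repeat the proof of Theorem 1. Under $\mathbb P_c$, give each item's designated tuple the joint law $\tilde Q$, and give the other entries of its row $j$ the law $\nu_j/|\nu_j|$. Every reported tuple is read in full, so it contributes the factor $\tilde Q/P^m$ to $L$. Since $\tilde Q$ is supported on $\Lambda$, we obtain

$$\delta:=B/k-\ln(1/p_\Lambda)\ \ge\ D(\tilde Q\|Q)+\sum_jK_P(\nu_j). \tag{7}$$

In particular $\delta\ge0$, which suffices if $\chi=0$.

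For each $j$ with $\chi_j>0$, let $\psi_j=(Q^{(j)}/P-1)/\chi_j$. It has mean 0 and variance 1 under $P$, and mean $\chi_j$ under $Q^{(j)}$. By (7) and Pinsker's inequality, its mean under $\tilde Q^{(j)}$ is at least $\chi_j-O(\sqrt\delta)$. The variational formula for divergence gives, for $0<\theta\le1$,

$$\begin{aligned}
K_P(\nu_j)&\ge-\theta\sum_x\nu_j(x)\psi_j(x)-|\nu_j|\ln\mathbb E_P\exp(-\theta\psi_j)\\
&\ge\theta\big(\chi_j-O(\sqrt\delta)\big)-|\nu_j|\big(\theta^2/2+O(\theta^3)\big).
\end{aligned}$$

Sum over these $j$ and take $\theta=\chi/\tau$. Then

$$\delta\ge\frac{\chi^2}{2\tau}-O\Big(\frac{\sqrt\delta}{\tau}+\frac1{\tau^2}\Big).$$

Either $\delta\ge\chi^2/(2\tau)$ already, or the error term is $O(\tau^{-3/2})$. The constants do not depend on $k$.

**Upper bound.** Fix positive weights $\lambda_j$ with sum 1. For each item, read $N_j=\lfloor\lambda_j(\tau-1)\rfloor$ entries of row $j$. Let $U$ be the average of $\phi=\mathbf 1_\Lambda/p_\Lambda$ over the $\prod_jN_j$ resulting tuples. Then $\mathbb EU=1$ and $0\le U\le1/p_\Lambda$.

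One entry of row $j$ changes $U$ by at most $1/(p_\Lambda N_j)$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr(|U-1|>x)\le2\exp(-c\tau x^2)$ for a constant $c>0$. Hence $\eta=\Pr(U<1/2)$ is exponentially small in $\tau$, and $\mathbb E|U-1|^3=O(\tau^{-3/2})$.

Write $\phi=\sum_{\Gamma\subseteq[m]}\phi_\Gamma$ for the orthogonal decomposition of Hoeffding (1948). Here $\phi_\Gamma$ depends only on the coordinates in $\Gamma$ and has mean zero in each of them. Orthogonality gives

$$\operatorname{Var}U=\sum_{\Gamma\ne\emptyset}\frac{\mathbb E\phi_\Gamma^2}{\prod_{j\in\Gamma}N_j},\qquad\mathbb E\phi_{\{j\}}^2=\chi_j^2. \tag{8}$$

If $U\ge1/2$, let $Y$ be a uniformly chosen successful tuple of seeds among those read. Otherwise let $Y=\bot$. Mutual information is at most the mean divergence from any fixed output law. Use the law with mass $\eta$ on $\bot$ and the rest uniform on all tuples. This gives

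$$I(\text{entries read};Y)\le\ln(1/p_\Lambda)+\mathbb E[-\ln U;\,U\ge1/2]+h(\eta).$$

For $U\ge1/2$, Taylor's formula gives $-\ln U\le(1-U)+\tfrac12(U-1)^2+3|U-1|^3$. Also $\mathbb E[1-U;\,U\ge1/2]\le0$, because $\mathbb EU=1$.

Encode the outputs $Y$ of all items by one use of the Lemma. For each item with $Y=\bot$, try fresh disjoint tuples until one succeeds, and store its index in unary. Per item, this adds $O(\eta)$ storage and $m\eta/p_\Lambda$ trials, which is at most 1 for large $\tau$. Letting $k\to\infty$ yields

$$\Delta_\Lambda(\tau)\le\tfrac12\operatorname{Var}U+3\,\mathbb E|U-1|^3+h(\eta)+O(\eta). \tag{9}$$

By (8), $\limsup_{\tau\to\infty}\tau\Delta_\Lambda(\tau)\le\frac12\sum_j\chi_j^2/\lambda_j$. The infimum over the weights is $\chi^2/2$.

For the last claim, the hypothesis makes $\phi_\Gamma=0$ whenever $0<|\Gamma|<r$. So $\operatorname{Var}U=O(\tau^{-r})$ by (8). Since $U$ is bounded, the third moment in (9) is $O(\operatorname{Var}U)$. ∎

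For top-$m$ lists, $\Lambda$ says that at least one guess is correct. Then $p_\Lambda=1-q^m$ and $Q^{(j)}(1)=p/p_\Lambda$, so

$$\Delta_\Lambda(\tau)\sim\frac{m^2\,p\,q^{2m-1}}{2(1-q^m)^2\,\tau}.$$

Top-$m$ lists therefore obey the inverse law.

Now suppose instead that the ensemble outputs the sum of its $m\ge2$ guesses modulo $l$. Take the guesses themselves as scores, subtracting the true label in the first row, so that $\Lambda$ says the scores sum to zero. Any $m-1$ scores are independent of success. Hence $O(\varepsilon^{-1/m})$ guesses per query suffice for excess storage $\varepsilon$ per query.

In general, the inverse law holds exactly when some single member's score carries information about the success of the ensemble.

## 5 CONCLUSIONS

PGNN can be made exponentially faster at a small price in storage, and Theorems 3 and 5 give that price exactly, up to lower-order terms. The price is the divergence of the hidden trials from random trials. It applies to every adaptive search that stores seeds, including Consensus.

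Three limits should be noted. First, time here counts trials. PGR does not provide the fast encoding and constant-time decoding of Consensus. Second, for ensembles with $\chi=0$ we prove an upper bound on the excess storage but do not determine its order. Third, these results concern what selection can achieve with given resources. They make no claim about the conduct of any published experiment.

## REFERENCES

Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56(1):438–449.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22.

Lehmann, H.-P., Sanders, P., Walzer, S., and Ziegler, J. (2025). Combined search and encoding for seeds, with an application to minimal perfect hashing. arXiv:2502.05613.

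Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Rosch, D. and Ziegler, J. (2026). Consensus for compressed static functions. arXiv:2609.39557.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Proceedings of AISTATS*.

Weng, J. (2022). On "Deep Learning" misconduct. arXiv:2211.16350.
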